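# A Short Analysis of a Scaling Cycle-Canceling Algorithm for Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sokkalingam, Ahuja and Orlin showed that a minimum cost flow, when one exists, can be found by canceling negative cycles in $O(m(m+n\log n)\min\{\log(nU),\,m\log n\})$ time. Here the network is simple, with $n$ nodes and $m$ arcs, and its supplies and finite capacities are integers of magnitude at most $U$. We give a short proof of this theorem, using a streamlined form of their algorithm. The main simplification is in the strongly polynomial bound, which also holds for real data. Up to a factor of $m$, each scaling parameter is a signed sum of supplies and capacities. The parameters decrease geometrically, and the pigeonhole principle then allows only $O(m\log n)$ of them. The proof needs no abundant arcs, no reduction to an uncapacitated network, and no perturbation of the costs.

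## 1. INTRODUCTION

A feasible flow has minimum cost exactly when its residual network has no negative cycle. The cycle-canceling method of Klein [1967] therefore starts from any feasible flow and saturates negative cycles until none is left. Its efficiency depends on which cycles it picks. Figure 1 lists several rules that give both weakly and strongly polynomial bounds; Shigeno, Iwata and McCormick [2000] survey the subject. In the figure, $C$ bounds the magnitudes of the costs and $U$ those of the supplies and finite capacities. A bound that involves $C$ or $U$ requires the corresponding data to be integral.

| Cycles canceled | Reference | Running time | Argument for the strongly polynomial bound |
|---|---|---|---|
| Minimum mean cycles | Goldberg and Tarjan [1989] | $O(n^2m^2\min\{\log(nC),m\log n\})$ | Arc flows become fixed |
| Cycles of negative reduced cost arcs | Goldberg and Tarjan [1989] | $O(nm\log n\,\min\{\log(nC),m\log n\})$ | Arc flows become fixed |
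| Cycles of large capacity, and admissible cycles | Sokkalingam, Ahuja and Orlin [1996] | $O(m(m+n\log n)\min\{\log(nU),m\log n\})$ | Arcs become abundant |
| Cycles of large capacity, and free cycles | This paper | Same as the preceding row | Counting signed sums |

**Figure 1. Some cycle-canceling rules and their analyses.**

Our subject is the third row. It is Theorem 5 of Sokkalingam, Ahuja and Orlin [1996], henceforth SAO, and it contains the weakly polynomial bound of their Theorem 2. Their proof makes the network uncapacitated, uses a special shortest path routine of Orlin [1993] to offset the extra nodes, and perturbs the costs to exclude zero-cost cycles. It then bounds all future flow changes, deduces that an arc with enough flow stays "abundant" forever, and shows that a new abundant arc appears every $O(\log n)$ phases. One can also reach the combined bound by running their weakly polynomial algorithm alongside the second algorithm in Figure 1, but that route needs dynamic trees and an arc-fixing theorem.

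We prove the same bounds for a streamlined version of the SAO algorithm. There are two simplifications:

1. The number of phases is bounded by counting. We inspect one cut at the start of each phase and never follow an arc from one phase to the next.
2. The algorithm runs on the given graph with the given costs, using the ordinary Dijkstra algorithm. Every cycle it cancels has strictly negative cost.

The ingredients have precedents. The procedure in Section 3 is that of SAO, shortened by the standard device of truncating distances. It descends from the out-of-kilter method of Fulkerson [1961] and its scaled form in Edmonds and Karp [1972]. Canceling further cycles between phases, and examining the cut that remains, are also ideas of SAO. We confine these cycles to arcs whose flows lie strictly between their bounds, much as in the support-circuit steps of Dadush, Koh, Natura and Végh [2022]. Lemma 4 adapts a lemma of Goemans on geometrically decreasing signed sums, which Radzik [1998] uses to analyze Newton's method. We prove it directly, by the classical count for sets with distinct subset sums (see Erdős [1956]). Our contribution is to show that this count can replace the abundant-arc analysis.

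We claim no improvement in running time, and we do not revisit the separate results of SAO on uncapacitated networks and convex costs.

## 2. PRELIMINARIES

This section fixes notation and records two elementary properties of reduced costs.

### Problem Statement

The input is a directed network $G=(N,A)$ with $n\ge2$ nodes and $m$ arcs, together with costs $c_{ij}$, capacities $u_{ij}\ge0$ and supplies $b(i)$. A flow $x$ is *feasible* if

$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad(i\in N),\qquad 0\le x_{ij}\le u_{ij}\quad((i,j)\in A).\tag{1}$$

We seek a feasible flow that minimizes $\sum c_{ij}x_{ij}$. Let $U\ge1$ bound every $|b(i)|$ and every finite capacity. The data are real unless stated otherwise, and each arithmetic operation or comparison takes unit time.

### Assumptions

**Assumption 1.** *The underlying undirected graph is simple and connected.*

**Assumption 2.** *The problem has an optimal solution.*

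Components can be solved separately, and simplicity lets us name arcs by their endpoints. Thus $n-1\le m\le n^2$. The proofs also apply to multigraphs, with $m$ in place of $n$ inside the logarithms that count phases.

Under Assumption 2, some spanning tree solution is optimal. In such a solution no arc flow exceeds the sum of all the $|b(i)|$ and all the finite capacities (see Ahuja, Magnanti and Orlin [1993]). We replace each infinite capacity by this sum, so that every capacity is at most $(n+m)U$.

We use two standard subroutines. A feasible flow, integral if $b$ and $u$ are, can be found by one maximum flow computation in $O(nm\log n)$ time (Sleator and Tarjan [1983]). Shortest paths from one node under nonnegative lengths can be found in $O(m+n\log n)$ time (Fredman and Tarjan [1987]).

### Residual Network

Given a feasible flow $x$, each $(i,j)\in A$ yields an arc $(i,j)$ with cost $c_{ij}$ and residual capacity $r_{ij}=u_{ij}-x_{ij}$. It also yields the reversal $(j,i)$, with $c_{ji}=-c_{ij}$ and $r_{ji}=x_{ij}$. The arcs of positive residual capacity form the residual network $G(x)$. To *cancel* a directed cycle of $G(x)$ is to send around it an amount equal to its smallest residual capacity. This preserves feasibility, and it preserves integrality when $u$ is integral.

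For $S\subseteq N$, let $(S,\bar S)$ and $(\bar S,S)$ be the sets of arcs of $A$ that leave and enter $S$. We write $b(\cdot)$, $u(\cdot)$ and $x(\cdot)$ for sums over sets. Adding the equations (1) over $S$ gives $x(S,\bar S)-x(\bar S,S)=b(S)$. Hence the total residual capacity entering $S$ is

$$u(\bar S,S)-x(\bar S,S)+x(S,\bar S)=u(\bar S,S)+b(S).\tag{2}$$

### Reduced Costs

Node potentials $\pi$ define the reduced costs $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$. An arc of $G(x)$ is *admissible* if $c^\pi_{ij}\le0$ and *eligible* if $c^\pi_{ij}<0$. Since $c^\pi_{ji}=-c^\pi_{ij}$, at most $m$ arcs are eligible. An *improving cycle* is a directed cycle of admissible arcs, at least one of which is eligible.

**Property 1.** *If no arc is eligible, then $x$ is optimal.*

Indeed, the cost of any feasible flow $y$ exceeds that of $x$ by $\sum_{(i,j)\in A}c^\pi_{ij}(y_{ij}-x_{ij})$, and every term is nonnegative.

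**Property 2.** *An improving cycle has negative cost. Canceling it creates no eligible arc and raises the residual capacity of no eligible arc.*

The first statement holds because the potentials telescope around a cycle. The second holds because only reversals of arcs on the cycle gain residual capacity, and their reduced costs are nonnegative.

## 3. IDENTIFYING CYCLES OF LARGE CAPACITY

This section describes the basic step, which deals with one eligible arc by one shortest path computation. The step depends on a parameter $\Delta>0$.

**Wide Arc.** An arc $(i,j)$ of $G(x)$ is *wide* if $r_{ij}>\Delta/2$.

The procedure in Figure 2 takes a wide eligible arc $(p,q)$ as input.

```
procedure repair((p, q), Δ);
begin
    give each wide arc (i, j) the length max{0, c^π_ij};
    find shortest paths from q along wide arcs, with distances dist(i)
        (dist(i) = ∞ if i is unreachable);
    d(i) := min{dist(i), |c^π_pq|} for every node i;
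    π := π − d;
    if (p, q) is still eligible then
        cancel the cycle formed by (p, q) and the path found from q to p;
end;
```

**Figure 2. The procedure repair.**

**Lemma 1.** *Suppose that every eligible arc has residual capacity at most $\Delta$. Then repair preserves this condition and reduces the number of wide eligible arcs. It takes $O(m+n\log n)$ time and cancels at most one cycle, which has negative cost.*

**Proof.** Let $\pi'=\pi-d$ be the new potentials. The triangle inequality survives truncation, so $d(j)\le d(i)+\max\{0,c^\pi_{ij}\}$ for every wide arc $(i,j)$. For these arcs,

$$c^{\pi'}_{ij}=c^\pi_{ij}+d(i)-d(j)\ \ge\ \min\{0,c^\pi_{ij}\}.\tag{3}$$

Thus the change of potentials makes no wide arc newly eligible.

Since $d(q)=0$, we have $c^{\pi'}_{pq}=d(p)-|c^\pi_{pq}|$. Suppose that $(p,q)$ is still eligible. Then $d(p)<|c^\pi_{pq}|$, so a shortest path from $q$ to $p$ exists and none of its distances was truncated. Equality therefore holds in (3) along this path, which forms an improving cycle with $(p,q)$. Property 2 applies to this cycle. All its arcs are wide, so canceling it sends more than $\Delta/2$ units and leaves $r_{pq}<\Delta/2$.

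Whether or not a cycle is canceled, $(p,q)$ leaves the set of wide eligible arcs, no arc joins that set, and no remaining member gains residual capacity. All other eligible arcs have residual capacity at most $\Delta/2$. The shortest path computation dominates the running time. ♦

## 4. THE CYCLE-CANCELING ALGORITHM

We now state the algorithm and derive its weakly polynomial bound. Between scaling phases it cancels cycles of a second kind.

**Free Arc.** An arc of $G(x)$ is *free* if its reversal is also in $G(x)$. If an arc of $G(x)$ is not free, its residual capacity is the full capacity of the underlying arc of $A$.

**Free Cycle.** A *free cycle* is an improving cycle all of whose arcs are free.

An eligible arc $(p,q)$ lies on a free cycle exactly when it is free and $p$ can be reached from $q$ along free admissible arcs. A graph search decides this in $O(m)$ time. Figure 3 gives the algorithm.

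```
algorithm scale-and-cancel;
begin
    x := a feasible flow (integral if b and u are);  π := 0;
    while some arc is eligible do
    begin
        let (p, q) be an eligible arc of largest residual capacity;
        if (p, q) lies on a free cycle then cancel that cycle
        else
        begin {scaling phase}
            Δ := r_pq;
            while some eligible arc (i, j) has r_ij > Δ/2 do repair((i, j), Δ);
        end;
    end;
end;
```

**Figure 3. The algorithm scale-and-cancel.**

Let $\Delta_k$ denote the value of $\Delta$ in the $k$-th scaling phase.

**Lemma 2.** *The following hold:*

*(a) A scaling phase calls repair at most $m$ times.*

*(b) At most $m$ free cycles are canceled without an intervening scaling phase.*

*(c) Consecutive phases satisfy $\Delta_{k+1}\le\Delta_k/2$.*

**Proof.** The choice of $(p,q)$ establishes the hypothesis of Lemma 1 at the start of a phase. At most $m$ arcs are eligible at that time, which gives (a).

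For (b), consider the arcs of $A$ whose flows lie strictly between their bounds. Canceling a free cycle changes the flow only on such arcs, and it moves at least one of them to a bound.

For (c), phase $k$ ends with every eligible arc having residual capacity at most $\Delta_k/2$. By Property 2, canceling free cycles preserves this. ♦

The restriction to free arcs is what makes (b) immediate. Lemma 6(c) of SAO allows all admissible arcs and argues that their number falls. It need not fall, because sending flow along an arc of zero reduced cost can create a new admissible arc, namely its reversal.

By Property 1, the flow is optimal when the algorithm stops. By Lemmas 1 and 2, a run with $T$ phases cancels at most $(2T+1)m$ cycles and takes

$$O\big((T+1)\,m(m+n\log n)\big)\tag{4}$$

time, including the time to find the initial flow. If $b$ and $u$ are integral, every $\Delta_k$ is a positive integer. Since $\Delta_1\le(n+m)U$, Lemma 2(c) gives $T=O(\log(nU))$. This proves the following theorem.

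**Theorem 1.** *Under Assumptions 1 and 2, with integral supplies and capacities, scale-and-cancel finds a minimum cost flow by canceling $O(m\log(nU))$ negative cycles, in $O(m(m+n\log n)\log(nU))$ time.*

This theorem and its proof remain valid if the test for free cycles is omitted. The test is needed only in the next section.

## 5. THE STRONGLY POLYNOMIAL BOUND

We now bound the number of phases of the same algorithm in terms of $n$ and $m$ alone.

**Signed Sum.** A *signed sum* is a linear combination of the $n+m$ numbers $b(i)$ and $u_{ij}$ with coefficients in $\{-1,0,1\}$.

**Lemma 3.** *For every phase $k$ there is a signed sum $V_k$ with $\Delta_k\le V_k\le m\Delta_k$.*

**Proof.** Consider the flow, the potentials and the arc $(p,q)$ at the start of the phase. If $(p,q)$ is not free, then $\Delta_k=r_{pq}$ is itself a capacity, and we take $V_k=\Delta_k$.

Otherwise let $S$ be the set of nodes reachable from $q$ along free admissible arcs. No free cycle contains $(p,q)$, so $p\notin S$. Let $V_k$ be the total residual capacity of the free arcs entering $S$. There are at most $m$ of these arcs, and $(p,q)$ is among them. Each of them is eligible, because its reversal is a free arc leaving $S$ and hence is not admissible. Each therefore has residual capacity at most $\Delta_k$, and so $\Delta_k\le V_k\le m\Delta_k$.

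The other arcs of $G(x)$ entering $S$ are not free. Their total residual capacity is thus $u(F)$, where $F\subseteq A$ is the set of their underlying arcs. By (2),

$$V_k=b(S)+u(\bar S,S)-u(F),$$

which is a signed sum. ♦

**Lemma 4.** *The algorithm performs $O(m\log n)$ scaling phases.*

**Proof.** Suppose that it starts at least $2K-1$ phases, where $K\ge1$. For $k=1,3,\dots,2K-1$, let $Y_k$ be the largest integer multiple of $V_k$ that does not exceed $m\Delta_k$. By Lemma 3 the multiplier lies between $1$ and $m$, and so $m\Delta_k/2<Y_k\le m\Delta_k$. Lemma 2(c) gives

$$Y_{k+2}+Y_{k+4}+\cdots+Y_{2K-1}\ \le\ m\Delta_k\left(\tfrac14+\tfrac1{16}+\cdots\right)\ <\ Y_k.$$

Each term exceeds the sum of all later ones, so the $2^K$ subset sums of $Y_1,Y_3,\dots,Y_{2K-1}$ are distinct.

Put $s=n+m$. Every one of these subset sums is an integer combination of the $s$ numbers $b(i)$ and $u_{ij}$, with coefficients between $-mK$ and $mK$. Consequently

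$$2^K\le(2mK+1)^{s}.\tag{5}$$

With $z=K/s$, inequality (5) gives $2^z\le3s^2z\le6s^2\,2^{z/2}$. Hence $K\le2s\log_2(6s^2)=O(m\log n)$. ♦

Lemmas 3 and 4 do not use integrality, so the algorithm terminates on real data too. On rational data its numbers also have polynomial size. It needs only additions, subtractions and comparisons, the flows stay within their bounds, and each call of repair at most doubles the largest absolute reduced cost.

Combining Lemma 4 with (4) and Theorem 1 yields the main theorem.

**Theorem 2.** *Under Assumptions 1 and 2, with arbitrary real data, scale-and-cancel maintains a feasible flow and reaches a minimum cost flow by canceling $O(m^2\log n)$ negative cycles, in $O(m^2(m+n\log n)\log n)$ time. If the supplies and capacities are integral, it cancels $O(m\min\{\log(nU),\,m\log n\})$ cycles and runs in*

$$O\big(m(m+n\log n)\min\{\log(nU),\,m\log n\}\big)$$

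*time.*
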